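\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=32mm]{geometry}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\wK}{\widetilde K}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[LQ control with memory of the inputs: a short proof]{Linear quadratic control with memory of the inputs: a short proof in the parabolic case}
\author{Claude}
\date{Autonomous unpublished manuscript}

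\begin{abstract}
Acquistapace and Bucci solved the finite horizon linear quadratic problem for $w'=Aw+Bu+k*Bu$, where $A$ generates an analytic semigroup on a Hilbert space, $B$ is unbounded of order $\gamma<1$, and $k$ is a square integrable kernel that commutes with the semigroup. The optimal control is a feedback, and its gains are determined by three coupled quadratic operator equations. We give a shorter, self-contained proof. The three cost operators are Gram operators of a single resolvent. One pointwise bound on this resolvent supplies the required regularity, and the three equations are instances of one scalar identity. The two equations that contain $k$ hold almost everywhere in time, and everywhere if $k$ is continuous. Uniqueness is proved among bounded solutions with non-negative first component and square integrable memory gain; no bound on the state gain is assumed.
\end{abstract}

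\maketitle

\section{Introduction and main result}

For parabolic equations controlled through the boundary, the linear quadratic (LQ) problem on a finite interval has a classical solution. The minimizer is a linear feedback of the state, and the feedback operator is obtained from a well-posed Riccati equation \cite{LT}. A memory term changes the picture, because the present state no longer determines the future. As a model, take the heat equation in a smooth bounded domain $\Omega$, with a boundary temperature that responds to past commands as well as to the current one:
\[
w_t=\Delta w\ \text{ in }(0,T)\times\Omega,\qquad
w=u+\int_0^t k(t-p)u(p)\,dp\ \text{ on }(0,T)\times\partial\Omega .
\]
If $A$ is the Dirichlet Laplacian, $D$ is the harmonic extension and $B=-AD$, this reads
\begin{equation}\label{e:system}
w'=Aw+Bu+\int_0^t k(t-p)Bu(p)\,dp .
\end{equation}
Here $B$ is unbounded, while $(-A)^{-\gamma}B$ maps $L^2(\partial\Omega)$ boundedly into $L^2(\Omega)$ for $\gamma>3/4$.

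Causal feedbacks for Volterra equations were obtained by Pritchard and You \cite{PY}, and for singular kernels in finite dimensions by Han, Lin and Yong \cite{HLY}. Both works use Fredholm equations in place of a Riccati equation. Pandolfi \cite{Pan} found a coupled Riccati-type system for a finite dimensional equation with memory of the state, and Acquistapace and Bucci \cite{AB1} carried this over to Hilbert spaces. The latter authors then solved the problem for \eqref{e:system}, with $B$ bounded in \cite{AB2} and with $B$ unbounded and $e^{At}$ analytic in \cite{AB3}.

Our purpose is a simpler proof of the main theorem of \cite{AB3}. The original proof, the only one we know of, studies four families of operators that map the data to the optimal pair. It estimates increments variable by variable, tracks integrability exponents that depend on $\gamma$, and differentiates the four families with respect to the initial time. For the derivation of the three equations it refers to the computations of \cite{AB2}. We work instead with one operator,
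\[
R_s=(I+\Gamma_s\Gamma_s^*)^{-1},
\]
where $\Gamma_s$ is the input-output map on $[s,T]$. The steps are as follows.
\begin{itemize}
\item[-] A pointwise bound $|R_sf|\le|f|+\rho*|f|$, with $\rho\in L^1$ independent of $s$, gives the continuity of the optimal pair and the bounds on the gains, for all $\gamma\in(0,1)$ at once.
\item[-] The optimal cost is $(R_sf,f)$, where $f$ is the uncontrolled output. The cost operators and the feedback are read off from this formula.
\item[-] One scalar function of the form $(R_tf_t,f_t)$ is differentiated. Polarization then yields all three equations.
\item[-] The non-negativity of a solution forces its state gain to be bounded, and a short-time estimate gives uniqueness.
\end{itemize}

Several ingredients have a history. The variation of a Fredholm resolvent with an endpoint goes back to Bellman \cite{Bel} and Krein \cite{Kre}. It was linked to Riccati equations by Schumitzky \cite{Sch} and Kailath \cite{Kai}, and was used for Volterra processes by Abi Jaber \cite{AJ}. Regarding the cost as a quadratic form in the uncontrolled evolution is customary in Volterra control; see \cite{PY,WYZ}. In the memoryless case, the counterpart of our bound on $R_s$ is the uniform invertibility on spaces of continuous functions, proved by a bootstrap in \cite[Chapter~1]{LT}. The short-time estimate that ends the uniqueness proof follows the scheme of \cite{LT,AB3}. There, as in the memoryless uniqueness theorem of \cite{ABa}, a bound on the gain is part of the class of solutions; we deduce that bound from the equation. No result of these works is used in our proofs.

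\subsection{Setting}
Fix $T>0$. The hypotheses are those of \cite{AB3}.

\begin{assumptions}\label{a:main}
The spaces $\cH$ and $U$ are separable complex Hilbert spaces.
\begin{itemize}
\item[A1.] $A$ generates a strongly continuous analytic semigroup $e^{At}$ on $\cH$. We fix $\lambda_0$ larger than its growth bound.
\item[A2.] $B\in\cL(U,[\cD(A^*)]')$, and $(\lambda_0-A)^{-\gamma}B\in\cL(U,\cH)$ for some $\gamma\in(0,1)$.
\item[A3.] $k\in L^2(0,T;\cL(\cH))$, and its values commute with the semigroup.
\item[A4.] $C\in\cL(\cH)$.
\end{itemize}
\end{assumptions}

Let $V=\cD((\lambda_0-A^*)^\gamma)$. Its dual $V'$ with pivot $\cH$ is the completion of $\cH$ in the norm $|(\lambda_0-A)^{-\gamma}x|$. We write $(\cdot,\cdot)$ for inner products and for this duality. The letter $c$ denotes constants that do not depend on the time variables. The semigroup extends to a strongly continuous semigroup on $V'$. By analyticity \cite[Theorem~2.6.13]{Paz}, $t\mapsto e^{At}\in\cL(V',\cH)$ is continuous for $t>0$, and
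\begin{equation}\label{e:sing}
\|e^{At}\|_{\cL(V',\cH)}=\|e^{A^*t}\|_{\cL(\cH,V)}\le c\,t^{-\gamma},\qquad 0<t\le T .
\end{equation}
Assumption A2 says that $B\in\cL(U,V')$, so $B^*\in\cL(V,U)$. By A3, $k(t)$ commutes with $(\lambda_0-A)^{-\gamma}$ and therefore extends to $V'$ with the same norm. Hence
\[
b:=kB\in L^2(0,T;\cL(U,V')).
\]

A datum at time $s\in[0,T)$ is a pair $X_0=(w_0,\eta)$ in $Y_s=\cH\times L^2(0,s;U)$, with $Y_0=\cH$. Given $u\in L^2(s,T;U)$, let $\theta=\eta$ on $[0,s)$ and $\theta=u$ on $[s,T]$. The mild solution of \eqref{e:system} is
\begin{equation}\label{e:mild}
w(t)=e^{A(t-s)}w_0+\int_s^t e^{A(t-r)}\Big[Bu(r)+\int_0^r b(r-p)\theta(p)\,dp\Big]dr .
\end{equation}

\begin{problem}\label{p:lq}
Given $X_0\in Y_s$, minimize $J_s(u)=\int_s^T\big(|Cw(t)|^2+|u(t)|^2\big)\,dt$ over $u\in L^2(s,T;U)$, with $w$ as in \eqref{e:mild}.
\end{problem}

\subsection{Main result}
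Consider operators $P_0(t)\in\cL(\cH)$, $P_1(t,p)\in\cL(U,\cH)$ and $P_2(t,p,q)\in\cL(U)$, defined for $0\le p,q\le t\le T$. Their \emph{state gain} and \emph{memory gain} are
\[
K_0(t)=B^*P_0(t)+P_1(t,t)^*,\qquad K_1(t,p)=B^*P_1(t,p)+P_2(t,p,t).
\]
The coupled system of \cite{AB3} is the following, where $x,y\in\cD(A)$ and $u,v\in U$:
\begin{subequations}\label{e:R}
\begin{align}
&\tfrac{d}{dt}(P_0(t)x,y)+(P_0(t)x,Ay)+(Ax,P_0(t)y)+(Cx,Cy)=(K_0(t)x,K_0(t)y),\label{e:R0}\\
&\partial_t(P_1(t,p)v,y)+(P_1(t,p)v,Ay)+(b(t-p)v,P_0(t)y)=(K_1(t,p)v,K_0(t)y),\label{e:R1}\\
&\partial_t(P_2(t,p,q)u,v)+(P_1(t,p)u,b(t-q)v)+(b(t-p)u,P_1(t,q)v)\notag\\
&\hspace{65mm}=(K_1(t,p)u,K_1(t,q)v),\label{e:R2}\\
&P_0(T)=0,\qquad P_1(T,p)=0,\qquad P_2(T,p,q)=0.\label{e:RT}
\end{align}
\end{subequations}

\begin{definition}\label{d:sol}
A \emph{bounded solution} of \eqref{e:R} is a triplet with uniformly bounded norms that satisfies \eqref{e:RT} and, for each choice of $x,y,u,v,p,q$, the following conditions.
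\begin{itemize}
\item[(a)] $P_0(t)x\in V$ for all $t$, the function $(P_0(\cdot)x,y)$ is continuous on $[0,T]$, and \eqref{e:R0} holds for every $t\in[0,T)$.
\item[(b)] $P_1(t,p)v\in V$ for a.e.\ $t$, and $K_1(\cdot,p)v\in L^2(p,T;U)$. The functions $(P_1(\cdot,p)v,y)$ and $(P_2(\cdot,p,q)u,v)$ are absolutely continuous, and \eqref{e:R1}, \eqref{e:R2} hold for a.e.\ $t$.
\end{itemize}
\end{definition}

Membership in $V$ gives a meaning to the terms that contain $B$. The condition on $K_1$ makes the right side of \eqref{e:R2} integrable.

\begin{theorem}[Acquistapace and Bucci]\label{t:main}
Let Assumptions~\ref{a:main} hold, and let $P_0,P_1,P_2$ be the operators \eqref{e:P}. For all $s\in[0,T)$ and $X_0\in Y_s$ the following statements hold.
\begin{enumerate}
\item[\textbf{S1.}] Problem~\ref{p:lq} has exactly one optimal pair, and $\hat u\in C([s,T],U)$, $\hat w\in C([s,T],\cH)$.
\item[\textbf{S2.}] The minimum is
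\[
J_s(\hat u)=(P_0(s)w_0,w_0)+2\re\int_0^s(P_1(s,p)\eta(p),w_0)\,dp
+\int_0^s\!\!\int_0^s(P_2(s,p,q)\eta(p),\eta(q))\,dp\,dq .
\]
The operator $P_0(s)$, and the integral operator on $L^2(0,s;U)$ with kernel $P_2(s,\cdot,\cdot)$, are self-adjoint and non-negative. Moreover $P_2(s,p,q)^*=P_2(s,q,p)$.
\item[\textbf{S3.}] The gain $K_0(t)$ is uniformly bounded in $\cL(\cH,U)$. There is $\beta\in L^2(0,T)$ such that $\|K_1(t,p)\|_{\cL(U)}\le\beta(t-p)$ whenever the right side is finite. With $\theta=\eta$ on $[0,s)$ and $\theta=\hat u$ on $[s,T]$,
\begin{equation}\label{e:feedback}
\hat u(t)=-K_0(t)\hat w(t)-\int_0^tK_1(t,p)\theta(p)\,dp\qquad\text{for every }t\in[s,T].
\end{equation}
\item[\textbf{S4.}] The triplet $(P_0,P_1,P_2)$ is a bounded solution of \eqref{e:R}. If $k$ is continuous, all three equations hold for every $t$.
\item[\textbf{S5.}] It is the only bounded solution whose first component is self-adjoint and non-negative.
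\end{enumerate}
\end{theorem}

\begin{remark}\label{r:compare}
(i) In \cite{AB3} the symmetry of $P_2$ is printed without the adjoint, and \eqref{e:R1}, \eqref{e:R2} are asserted for every $t$ with $k$ only in $L^2$. Both claims fail if read literally (Remark~\ref{r:examples}); S2 and S4 give their correct form.

(ii) In \cite{AB3}, S5 is stated for bounded triplets with $P_0$ and $P_2$ non-negative. The proof given there presupposes uniform bounds on the $P_i$ and on $B^*P_0$, and an $L^2$ bound on $B^*P_1(\cdot,p)$ that is uniform in $p$. We need no bound on $B^*P_0$, no uniformity in $p$ of the $L^2$ bound, and no sign condition on $P_2$. Also, \eqref{e:R0} enters our uniqueness proof only through its integral form \eqref{e:int0}, which may be assumed in its place.
\end{remark}

\subsection{Plan of the paper}
Section~\ref{s:pre} introduces $R_s$ and proves the bound on it. Section~\ref{s:feedback} establishes S1--S3, and Section~\ref{s:riccati} establishes S4 and S5. Two elementary lemmas on convolutions are proved in the Appendix.

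\section{Preliminary estimates}\label{s:pre}

Functions of time are extended by zero to $\mathbb R$, and $|f|$ is the pointwise norm of $f$ in the space where it takes its values. Put $\cW=L^2(0,T;\cH)$ and $a(t)=|t|^{-\gamma}\mathbf 1_{[-T,T]}(t)$. Let $\chi_s$ be multiplication by $\mathbf 1_{[s,T]}$.

By \eqref{e:sing}, the impulse response
\[
G(t)=e^{At}B+\int_0^te^{A(t-r)}b(r)\,dr
\]
belongs to $L^1(0,T;\cL(U,\cH))$. So $\Gamma u=CG*u$ defines a bounded operator from $L^2(0,T;U)$ to $\cW$. For $s\in[0,T]$ set
\[
\Gamma_s=\Gamma\chi_s,\qquad R_s=(I+\Gamma_s\Gamma_s^*)^{-1}\in\cL(\cW).
\]
Then $R_s$ is self-adjoint and $0\le R_s\le I$. Causality gives $\Gamma_s=\chi_s\Gamma_s$. Thus $R_s$ commutes with $\chi_s$, and it acts as the identity on functions supported in $[0,s]$. The resolvent identity reads
\begin{equation}\label{e:resolvent}
R_t-R_s=R_t\,\Gamma(\chi_s-\chi_t)\Gamma^*R_s .
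\end{equation}
In particular, $t\mapsto R_t$ is strongly continuous.

\begin{proposition}\label{p:key}
There is a non-negative $\rho\in L^1(\mathbb R)$ such that, for all $s\in[0,T]$ and $f\in\cW$,
\[
|R_sf|\le|f|+\rho*|f|\qquad\text{a.e.}
\]
In particular, $\|R_sf\|_\infty\le c\|f\|_\infty$.
\end{proposition}

\begin{proof}
Let $y=R_sf$ and $g(t)=\|CG(|t|)\|$. From $y=f-\Gamma_s\Gamma_s^*y$ we get $|y|\le|f|+(g*g)*|y|$. Lemma~\ref{l:iterate} provides $\rho_0\in L^1(\mathbb R)$, independent of $s$ and $f$, with
\begin{equation}\label{e:almost}
|y|\le|f|+\rho_0*|f|+c\|y\|_1 .
\end{equation}
Since $\|y\|_1\le c\|y\|_2\le c\|f\|_2$, this gives $\|R_sf\|_\infty\le c\|f\|_\infty$ for bounded $f$. As $R_s$ is self-adjoint, duality yields $\|R_sf\|_1\le c\|f\|_1$ for all $f\in\cW$. Insert this in \eqref{e:almost} and take $\rho=\rho_0+c\mathbf 1_{[-T,T]}$.
\end{proof}

Uncontrolled outputs are described by three operators with values in $\cW$. For $x\in\cH$, $h\in L^2(0,T;V')$, $v\in U$ and $0\le p\le t$, define
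\[
(E_tx)(\sigma)=Ce^{A(\sigma-t)}x,\qquad
(N_th)(\sigma)=C\int_t^\sigma e^{A(\sigma-r)}h(r)\,dr,\qquad
M_{t,p}v=N_t\big(b(\cdot-p)v\big),
\]
all three functions being zero for $\sigma<t$. By \eqref{e:sing} and Young's inequality, these operators are bounded uniformly in $t$ and $p$. Translations are continuous in $L^2$, so $p\mapsto M_{t,p}$ is norm continuous.

For $y\in\cW$ we have $E_t^*y=\int_t^Te^{A^*(\sigma-t)}C^*y(\sigma)\,d\sigma$. As a function of $t$, this is the convolution of $y$ with a kernel in $L^1(\mathbb R;\cL(\cH,V))$. Splitting $G$ into its two summands, we find for bounded $y$ that
\begin{equation}\label{e:adjoint}
(\Gamma^*y)(t)=B^*E_t^*y+M_{t,t}^*y,\qquad t\in[0,T].
\end{equation}

\begin{corollary}\label{c:gain}
There is a non-negative $\nu\in L^1(\mathbb R)$ such that, for all $t\in[0,T]$, $x\in\cH$ and $h\in L^2(0,T;V')$,
\begin{equation}\label{e:gain}
\big|E_t^*R_t(E_tx+N_th)\big|_V\le c|x|+(\nu*|h|)(t).
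\end{equation}
This includes the assertion that the vector lies in $V$ when the right side is finite.
\end{corollary}

\begin{proof}
By \eqref{e:sing}, $|E_tx+N_th|\le c|x|+c\,a*|h|$ and $|E_t^*y|_V\le c\,(a*|y|)(t)$. Combine these bounds with Proposition~\ref{p:key} and Tonelli's theorem, taking $\nu=c\,(a*a+a*\rho*a)$.
\end{proof}

\section{The feedback formula. Proof of statements S1, S2 and S3}\label{s:feedback}

\subsection{The optimal pair}
By \eqref{e:mild} and Fubini's theorem, $w=\varphi+G*u$ on $[s,T]$, where
\[
\varphi(t)=e^{A(t-s)}w_0+\int_s^te^{A(t-r)}(b*\eta)(r)\,dr .
\]
The function $b*\eta$ is bounded in $V'$ by the Cauchy--Schwarz inequality, so $\varphi\in C([s,T],\cH)$ by Lemma~\ref{l:conv}. The output is $Cw=f+\Gamma_su$, with
\begin{equation}\label{e:F}
f=C\varphi=F_sX_0,\qquad F_sX_0:=E_sw_0+\int_0^sM_{s,p}\eta(p)\,dp .
\end{equation}
Thus $J_s(u)=\|f+\Gamma_su\|_2^2+\|u\|_2^2$. Set
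\begin{equation}\label{e:opt}
y=R_sf,\qquad \hat u=-\Gamma_s^*y .
\end{equation}
Then $f+\Gamma_s\hat u=y$ and $\|y\|_2^2+\|\hat u\|_2^2=(y,(I+\Gamma_s\Gamma_s^*)y)=(R_sf,f)$. For $v\in L^2(s,T;U)$ the cross terms in $J_s(\hat u+v)$ cancel, and
\begin{equation}\label{e:square}
J_s(\hat u+v)=(R_sf,f)+\|\Gamma_sv\|_2^2+\|v\|_2^2 .
\end{equation}
So $\hat u$ is the unique minimizer, and $y=C\hat w$. Since $f$ is bounded, $y$ is bounded by Proposition~\ref{p:key}. By Lemma~\ref{l:conv}, first $\hat u=-\Gamma^*y$ and then $\hat w=\varphi+G*\hat u$ are continuous on $[s,T]$. This proves S1.

\subsection{The cost operators}
Define
\begin{equation}\label{e:P}
P_0(t)=E_t^*R_tE_t,\qquad P_1(t,p)=E_t^*R_tM_{t,p},\qquad P_2(t,p,q)=M_{t,q}^*R_tM_{t,p}.
\end{equation}
These operators are uniformly bounded and vanish at $t=T$. By \eqref{e:square}, $J_s(\hat u)=(P(s)X_0,X_0)_{Y_s}$ with $P(s)=F_s^*R_sF_s$. Substituting \eqref{e:F} gives the formula in S2. The remaining claims of S2 follow from $R_s=R_s^*\ge0$.

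\begin{remark}
These are the operators of \cite{AB3}. There, $\psi_1(\cdot,s)$ and $Z_1(\cdot,s)$ are the optimal control and state that correspond to the uncontrolled evolution $e^{A(\cdot-s)}$. Likewise $\psi_2(\cdot,p,s)$ and $Z_2(\cdot,p,s)$ correspond to $\lambda(\cdot,p,s)=\int_s^{\cdot}e^{A(\cdot-r)}b(r-p)\,dr$. By \eqref{e:opt},
\[
CZ_1=R_sE_s,\qquad \psi_1=-\Gamma_s^*R_sE_s,\qquad CZ_2=R_sM_{s,p},\qquad \psi_2=-\Gamma_s^*R_sM_{s,p}.
\]
The two sets of formulas in \cite{AB3}, for instance
\[
P_0(s)=\int_s^T\big[Z_1^*C^*CZ_1+\psi_1^*\psi_1\big]\,dt=\int_s^Te^{A^*(t-s)}C^*CZ_1\,dt,
\]
are therefore \eqref{e:P} written with the two sides of the identity $R_s^2+R_s\Gamma_s\Gamma_s^*R_s=R_s$.
\end{remark}

\subsection{The gains and the closed loop}
Apply \eqref{e:gain} with $h=0$, and then with $x=0$ and $h=b(\cdot-p)v$. This gives
\begin{equation}\label{e:PV}
\|P_0(t)\|_{\cL(\cH,V)}\le c,\qquad \|P_1(t,p)\|_{\cL(U,V)}\le(\nu*|b|)(t-p).
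\end{equation}
Since $\nu*|b|\in L^2(\mathbb R)$, the bounds in S3 follow, with $\beta=c\,(1+\nu*|b|)$.

Fix $t\in[s,T]$ and put $X_t=(\hat w(t),\theta|_{[0,t]})$. The semigroup law shows that \eqref{e:mild} can be restarted at time $t$ from $X_t$, so $\chi_ty=F_tX_t+\Gamma_t\hat u$. By \eqref{e:opt} and causality, $\chi_t\hat u=-\Gamma_t^*\chi_ty$. Hence $\chi_ty=R_tF_tX_t$, and \eqref{e:adjoint} gives
\begin{align*}
-\hat u(t)&=B^*E_t^*R_tF_tX_t+M_{t,t}^*R_tF_tX_t\\
&=B^*\Big[P_0(t)\hat w(t)+\int_0^tP_1(t,p)\theta(p)\,dp\Big]
+P_1(t,t)^*\hat w(t)+\int_0^tP_2(t,p,t)\theta(p)\,dp .
\end{align*}
By \eqref{e:PV} the first integral converges in $V$, so $B^*$ passes inside it. This is \eqref{e:feedback}, and S3 is proved.

\section{Well-posedness of the coupled system. Proof of statements S4 and S5}\label{s:riccati}

\subsection*{Existence}
The three equations come from one identity.

\begin{proposition}\label{p:identity}
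Let $x\in\cD(A)$ and $h\in L^2(0,T;V')$. Set $f_t=E_tx+N_th$ and
\[
W(t)=(R_tf_t,f_t),\qquad \pi(t)=E_t^*R_tf_t,\qquad \kappa(t)=B^*\pi(t)+M_{t,t}^*R_tf_t .
\]
Then $\pi\in L^2(0,T;V)$, $\kappa\in L^2(0,T;U)$, $W$ is absolutely continuous, and for a.e.\ $t$
\begin{equation}\label{e:identity}
W'(t)+2\re\big(Ax+h(t),\pi(t)\big)+|Cx|^2=|\kappa(t)|^2 .
\end{equation}
If $h$ is continuous, then $W\in C^1([0,T])$ and \eqref{e:identity} holds for every $t$.
\end{proposition}

\begin{proof}
\textbf{1.} Suppose that $h$ is bounded. Then $f_t$ is bounded in $L^\infty$ uniformly in $t$, and $t\mapsto f_t\in\cW$ is continuous by dominated convergence. By \eqref{e:resolvent} and Proposition~\ref{p:key}, the map $(r,t)\mapsto R_rf_t$ is also continuous into $\cW$ and bounded in $L^\infty$. By \eqref{e:adjoint}, $\kappa(t)=(\Gamma^*R_tf_t)(t)$. Lemma~\ref{l:conv} now shows that $(\Gamma^*R_rf_t)(\sigma)$ is jointly continuous in $(r,t,\sigma)$, and that $\pi$ is continuous in $V$. In particular $\kappa$ is continuous, and so is $W$.

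\smallskip
\textbf{2.} Suppose that $h$ is continuous. Fix $t>0$ and let $s\uparrow t$. For $\sigma\ge s$ we have $f_s(\sigma)=C(x+d_\sigma)$, where
\[
d_\sigma=\int_s^\sigma e^{A(\sigma-r)}\big(Ax+h(r)\big)\,dr,\qquad |d_\sigma|\le c(\sigma-s)^{1-\gamma}.
\]
Write $d=d_t$. Then $d\to0$ in $\cH$ and $d/(t-s)\to Ax+h(t)$ in $V'$. The semigroup law gives $\chi_tf_s=f_t+E_td$. Since $R_t$ commutes with $\chi_t$ and is the identity on $[0,t]$,
\[
(R_tf_s,f_s)-W(t)=\int_s^t|f_s(\sigma)|^2\,d\sigma+2\re(d,\pi(t))+(P_0(t)d,d).
\]
On the other hand, by \eqref{e:resolvent},
\[
(R_tf_s,f_s)-W(s)=\int_s^t\big((\Gamma^*R_sf_s)(\sigma),(\Gamma^*R_tf_s)(\sigma)\big)\,d\sigma .
\]
Divide both lines by $t-s$. By \eqref{e:PV}, $|(P_0(t)d,d)|\le c\,|d|\,|d|_{V'}=o(t-s)$, so the first line tends to $|Cx|^2+2\re(Ax+h(t),\pi(t))$. By step~1, the second line tends to $|\kappa(t)|^2$. Subtracting, we obtain \eqref{e:identity} for the left derivative of $W$. A continuous function with a continuous left derivative is $C^1$, so the last assertion follows.

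\smallskip
\textbf{3.} For general $h$, take continuous $h_n\to h$ in $L^2(0,T;V')$. Then $W_n(t)\to W(t)$ for each $t$. By \eqref{e:gain} and Young's inequality, $\pi_n\to\pi$ in $L^2(0,T;V)$, and hence $\kappa_n\to\kappa$ in $L^2(0,T;U)$. Pass to the limit in the integrated form of \eqref{e:identity}.
\end{proof}

Each term of \eqref{e:identity} is a Hermitian form in $(x,h)$. For two pairs $(x^1,h^1)$ and $(x^2,h^2)$, polarization gives
\[
\tfrac{d}{dt}(R_tf^1_t,f^2_t)+(\pi^1,Ax^2+h^2)+(Ax^1+h^1,\pi^2)+(Cx^1,Cx^2)=(\kappa^1,\kappa^2).
\]
We use two kinds of pairs, the second for $t\ge p$:
\[
\begin{array}{c|ccc}
(x,h)&f_t&\pi(t)&\kappa(t)\\ \hline
(x,0)&E_tx&P_0(t)x&K_0(t)x\\
(0,b(\cdot-p)v)&M_{t,p}v&P_1(t,p)v&K_1(t,p)v
\end{array}
\]
Two pairs of the first kind give \eqref{e:R0} for every $t$. One pair of each kind gives \eqref{e:R1}, and two pairs of the second kind give \eqref{e:R2}. The regularity required in Definition~\ref{d:sol} is contained in \eqref{e:PV} and Proposition~\ref{p:identity}. If $k$ is continuous, redefine $h=b(\cdot-p)v$ as $b(0)v$ on $[0,p)$. This makes $h$ continuous without changing $f_t$ for $t\ge p$, so the equations hold for every $t$. This proves S4.

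\begin{remark}\label{r:examples}
Take $\cH=U=\mathbb C$, $A=0$ and $B=C=1$. If $k(t)=e^{it}$, then $P_2(s,p,q)=e^{i(q-p)}P_2(s,0,0)$ with $P_2(s,0,0)>0$. So the adjoint in S2 cannot be dropped. If $k=\mathbf 1_{[0,T/2]}$, then $P_0$, $K_0$ and $K_1(\cdot,0)$ are continuous by step~1 above, and $P_0(T/2)>0$. By \eqref{e:R1}, $P_1(\cdot,0)$ has a corner at $T/2$. So \eqref{e:R1} cannot hold for every $t$.
\end{remark}

\subsection*{Uniqueness}
Let $(Q_0,Q_1,Q_2)$ be a bounded solution with $Q_0(t)=Q_0(t)^*\ge0$, and let $\wK_0,\wK_1$ be its gains. Constants may now depend on this solution. For fixed $t$, write $x_r=e^{A(r-t)}x$ and $y_r=e^{A(r-t)}y$.

Let $x\in\cD(A)$. The operator $Q_0$ is bounded and weakly continuous, so the product rule applies to the continuous function $r\mapsto(Q_0(r)x_r,x_r)$. By \eqref{e:R0}, its derivative at each $r\in[t,T)$ is $|\wK_0(r)x_r|^2-|Cx_r|^2$. This derivative is bounded below, hence integrable. An everywhere differentiable function with integrable derivative is the integral of that derivative \cite[Theorem~7.21]{Rud}. After polarization we obtain
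\begin{equation}\label{e:int0}
(Q_0(t)x,y)=\int_t^T\big[(Cx_r,Cy_r)-(\wK_0(r)x_r,\wK_0(r)y_r)\big]\,dr,\qquad x,y\in\cD(A).
\end{equation}

\begin{lemma}\label{l:auto}
The operators $Q_0(t)$ are uniformly bounded in $\cL(\cH,V)$. Hence the $\wK_0(t)$ are uniformly bounded in $\cL(\cH,U)$.
\end{lemma}

\begin{proof}
For $t\le\tau\le T$ and $y\in\cD(A)$, formula \eqref{e:int0} and $(Q_0(\tau)y_\tau,y_\tau)\ge0$ give
\begin{equation}\label{e:tail}
\int_\tau^T|\wK_0(r)y_r|^2\,dr\le\int_\tau^T|Cy_r|^2\,dr .
\end{equation}
As in Hardy's lemma on monotone weights, multiply by $\gamma(\tau-t)^{\gamma-1}$ and integrate over $\tau\in(t,T)$. By \eqref{e:sing},
\[
\int_t^T(r-t)^\gamma|\wK_0(r)y_r|^2\,dr\le\int_t^T(r-t)^\gamma|Cy_r|^2\,dr\le c\,|y|_{V'}^2 .
\]
Apply the Cauchy--Schwarz inequality in \eqref{e:int0} with the weights $(r-t)^{\pm\gamma}$. Since $\cD(A)$ is dense in $V'$, we get
\begin{equation}\label{e:QV}
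|Q_0(t)x|_V^2\le c|x|^2+c\int_t^T(r-t)^{-\gamma}|\wK_0(r)x_r|^2\,dr,\qquad x\in\cD(A).
\end{equation}
Now fix $s$ and $x\in\cD(A)$ with $|x|=1$, and let $\phi(t)=|\wK_0(t)e^{A(t-s)}x|^2$ on $[s,T]$. By \eqref{e:tail}, $\|\phi\|_1\le c$. Since $Q_1$ is bounded, \eqref{e:QV} applied to $e^{A(t-s)}x$ gives $\phi\le c+c\,a*\phi$. By Lemma~\ref{l:iterate}, $\phi\le c$ a.e. Then \eqref{e:QV} at $t=s$ gives $|Q_0(s)x|_V\le c$, and density concludes the proof.
\end{proof}

Put $\Delta_i=P_i-Q_i$ and $D_i=K_i-\wK_i$. Suppose that all $\Delta_i$ vanish for $t\ge\tau$, as they do when $\tau=T$. For $0<\delta\le1$ let $I=[\tau-\delta,\tau]\cap[0,T]$ and $\varepsilon=\delta^{1-\gamma}+\delta^{1/2}$. Define
\[
m=\sup_{t\in I,\ p,q\le t}\Big(\|\Delta_0(t)\|_{\cL(\cH,V)}+\|\Delta_1(t,p)\|_{\cL(U,\cH)}+\|\Delta_2(t,p,q)\|_{\cL(U)}\Big).
\]
By \eqref{e:PV} and Lemma~\ref{l:auto}, $m\le c$, and $\|D_0(t)\|\le cm$ on $I$. We show that each of the three summands is at most $c\varepsilon m$ for small $\delta$, with $c$ independent of $\tau$ and $\delta$.

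\smallskip
\textbf{1.} Formula \eqref{e:int0} holds for both solutions, and both state gains are bounded. Subtracting and using \eqref{e:sing}, we find for $t\in I$
\[
|(\Delta_0(t)x,y)|\le cm\int_t^\tau|x_r|\,|y_r|\,dr\le c\varepsilon m\,|x|\,|y|_{V'} .
\]

\textbf{2.} Fix $p\le\tau$ and a unit vector $v\in U$. In this step, norms in time are taken over $I\cap[p,T]$. Let $z(t)=\Delta_1(t,p)v$ and $\ell=\|D_1(\cdot,p)v\|_2$, which is finite by Definition~\ref{d:sol}. Subtracting the equations \eqref{e:R1} gives $\frac{d}{dt}(z,y)+(z,Ay)+(g,y)=0$ for $y\in\cD(A)$, where
\[
g(t)=\Delta_0(t)^*b(t-p)v-D_0(t)^*K_1(t,p)v-\wK_0(t)^*D_1(t,p)v
\]
and $\Delta_0(t)^*\in\cL(V',\cH)$. The equation shows that $g$ is weakly measurable, hence measurable in $\cH$. By S3, $\|g\|_2\le c(m+\ell)$. Thus $z$ is absolutely continuous with values in $[\cD(A)]'$, and $z(\tau)=0$. Pairing $z(r)$ with $y_r$ for $y\in\cD(A^2)$ yields
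\[
z(t)=\int_t^\tau e^{A^*(r-t)}g(r)\,dr .
\]
By the Cauchy--Schwarz and Young inequalities and \eqref{e:sing},
\[
\sup|z|+\|z\|_{L^2(V)}\le c\varepsilon(m+\ell).
\]
Since $D_1(t,p)v=B^*z(t)+\Delta_2(t,p,t)v$, also $\ell\le c\varepsilon(m+\ell)$. For small $\delta$ we can absorb $\ell$, and we obtain
\begin{equation}\label{e:small}
\sup|\Delta_1(\cdot,p)v|+\|\Delta_1(\cdot,p)v\|_{L^2(V)}+\|D_1(\cdot,p)v\|_2\le c\varepsilon m .
\end{equation}
In particular, $\wK_1(\cdot,p)v=K_1(\cdot,p)v-D_1(\cdot,p)v$ has $L^2$ norm at most $c$.

\smallskip
\textbf{3.} For unit vectors $u,v$ and $t\in I$, the equations \eqref{e:R2} give
\begin{align*}
(\Delta_2(t,p,q)u,v)=\int_t^\tau\big[&(\Delta_1(r,p)u,b(r-q)v)+(b(r-p)u,\Delta_1(r,q)v)\\
&-(D_1(r,p)u,K_1(r,q)v)-(\wK_1(r,p)u,D_1(r,q)v)\big]\,dr .
\end{align*}
Each term pairs a factor estimated in \eqref{e:small} with a factor bounded in $L^2$. So $\|\Delta_2(t,p,q)\|\le c\varepsilon m$.

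\smallskip
Altogether $m\le c\varepsilon m$. Hence $m=0$ for some $\delta>0$ that does not depend on $\tau$. Finitely many such steps, starting from $\tau=T$, give $Q_i=P_i$ everywhere. This proves S5 and completes the proof of Theorem~\ref{t:main}. \qed

\appendix

\section{Two lemmas on convolutions}

\begin{lemma}\label{l:conv}
Let $X,Y$ be Hilbert spaces and $S\in L^1(\mathbb R;\cL(X,Y))$. If $y\in L^\infty(0,T;X)$, then $S*y$ is continuous. If $y_n\to y$ in $L^2(0,T;X)$ and $\sup_n\|y_n\|_\infty<\infty$, then $S*y_n\to S*y$ uniformly.
\end{lemma}

\begin{proof}
Both claims are clear when $S$ is continuous with compact support. Such kernels are dense in $L^1$, and $\|S*y\|_\infty\le\|S\|_1\|y\|_\infty$.
\end{proof}

\begin{lemma}\label{l:iterate}
For each non-negative $n\in L^1(\mathbb R)$ there are a non-negative $\rho_0\in L^1(\mathbb R)$ and a constant $c$ with the following property. If $\phi,\psi\in L^1(0,T)$ are non-negative and $\phi\le\psi+n*\phi$ a.e., then
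\[
\phi\le\psi+\rho_0*\psi+c\|\phi\|_1\qquad\text{a.e.}
\]
\end{lemma}

\begin{proof}
Choose $L>0$ so that $n_1=(n-L)^+$ has $\|n_1\|_1\le1/2$. Then $\phi\le\psi+L\|\phi\|_1+n_1*\phi$ a.e.\ on $\mathbb R$. Iterate this inequality. The remainder $n_1^{*j}*\phi$ tends to $0$ in $L^1$, so the claim holds with $\rho_0=\sum_{j\ge1}n_1^{*j}$ and $c=2L$.
\end{proof}

\end{document}
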